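# Context-Bounded Analysis of Weighted Recursive State Machines: Decidability and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive state machines (RSMs) weighted over an idempotent semiring model interprocedural dataflow analysis, and a bound on context switches makes reachability in concurrent RSMs decidable. The known method for combining the two requires a tensor product on the semiring. We determine what is possible without one.

Given a bound $H$ on the height of the semiring, we compute distances over computations with $k$ contexts using only the semiring operations. The time is $N^{O(k)}\cdot 2^{O(kH\beta\theta_e\theta_x)}$, where $N$ is the input size, $\beta$ bounds the boxes of a thread, and $\theta_e,\theta_x$ bound the ways to enter and leave a module. For $k,H\ge4$ and $\beta\ge3$, every algorithm that treats the semiring as a black box needs $2^{\Omega(kH\beta\theta_e\theta_x)}$ operations. Over finite height, the distance to a global state remains computable with dynamic thread creation under a scope bound. In contrast, the descending chain condition, which suffices for one thread, leaves the problem undecidable for two threads and four contexts.

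Finally, for a fixed number of threads we classify all scheduling policies that are closed under deleting steps. In particular, analysis with two phases is undecidable over a fixed semiring of height two.

## 1 Introduction

**Interprocedural analysis.** An RSM [2] describes the control flow of a recursive program. Labeling its transitions with elements of an idempotent semiring turns it into a dataflow problem. Weights are multiplied along a computation, and the *distance* to a target is the sum over all computations that reach it. A single algorithm computes distances over every semiring without infinite descending chains, and its cost is linear in the height of the semiring [6, 18]. The designer of an analysis supplies only the two operations and an equality test.

**Concurrency.** For two recursive threads with shared state, even reachability is undecidable [17]. It becomes decidable if a computation may have at most $k$ *contexts*, that is, blocks of steps of one thread [16]. More liberal restrictions, such as bounded phases [9] and bounded scope [10], also keep reachability decidable.

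**Problem considered.** Chatterjee, Kragl, Mishra and Pavlogiannis [6] study weights and concurrency as two separate extensions of RSM reachability. Their weighted algorithm is sequential, and their concurrent algorithm is unweighted. We ask whether every analysis that works for one thread can be carried out exactly for several, under which restrictions on scheduling, and at what cost.

The difficulty appears with four contexts. A computation then has weight $x_1y_1x_2y_2$, where one stack correlates $x_1$ with $x_2$ and another correlates $y_1$ with $y_2$. The product need not commute, so neither thread can be summarized by a semiring element.

**Previous results.** A finite semiring can be stored in the shared state. For infinite semirings, Lal, Touili, Kidd and Reps [12] solve the context-bounded problem when a *tensor product* is available. This is a second semiring, again without infinite descending chains, that represents correlated pairs of weights. They construct one for certain domains, including affine relations. To our knowledge it was not known whether this hypothesis can be removed, even for semirings of finite height.

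| Policy | Example | Height at most $H$ | No infinite descending chain |
|---|---|---|---|
| Not crossing | at most 3 contexts | $H\cdot\mathrm{poly}(N)$ | computable |
| Crossing, not coupling | $k\ge4$ contexts | computable; exponential for black-box algorithms | undecidable |
| Coupling | at least 2 phases | undecidable for $H=2$ | undecidable |

*Table 1. Node distances under a fixed subword-closed policy (Theorem 6). Each undecidability entry holds for one fixed semiring with computable operations.*

**Our contributions.**

1. *Finite-height semirings.* Context-bounded distances are computable over every semiring of finite height, given a bound on the height (Theorem 1). This includes the semirings of the IDE framework [20].
2. *Dynamic thread creation.* The distance to a global state remains computable with unboundedly many recursive threads and context switches, provided that every call that returns lasts for a bounded number of contexts of its own thread (Theorem 2).
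3. *Optimality.* For $k,H\ge4$ and $\beta\ge3$, the exponent $kH\beta\theta_e\theta_x$ is optimal up to a constant factor among black-box algorithms. The bound is unconditional and allows randomization (Theorem 3). For one fixed semiring of height three, whose sequential analysis takes polynomial time, four contexts give a coNP-complete problem (Theorem 4).
4. *Descending chains.* Finite height cannot be weakened to the descending chain condition (Theorem 5). Thus the result of [12] is false without a hypothesis such as the tensor product.
5. *Scheduling policies.* Every policy that is closed under deleting steps falls into exactly one row of Table 1 (Theorem 6).

**Technical contribution.**

- The algorithms rest on two pumping lemmas for nested products. One deletes layers and the other inserts layers. Their threshold is independent of the innermost factor, so that factor can contain everything the other threads do.
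- The lower bounds rest on semirings that hide a computation. A group makes every sum of unrelated partial computations collapse to an absorbing element. Only few pieces of the hidden computation have the same group value and endpoints, which keeps the height small.

The proofs are in Appendices A–D.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *factor* of a word is contiguous, while a *subword* need not be.

**Semirings.** A *semiring* $\langle D,\oplus,\otimes,\bar0,\bar1\rangle$ is always idempotent. That is, $\oplus$ (*combine*) is associative, commutative and idempotent with unit $\bar0$. The operation $\otimes$, also written as juxtaposition, is associative with unit $\bar1$, distributes over $\oplus$, and is annihilated by $\bar0$. We put $a\sqsubseteq b$ if $a\oplus b=a$.

A semiring is *bounded* if it has no infinite strictly descending chain. It has *height at most $H$* if every strictly descending chain has at most $H$ steps. The Boolean semiring has height one, and we assume $H\ge1$. In a bounded semiring, the combine of any set is attained on a finite subset. Hence $\otimes$ distributes over arbitrary combines.

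**Access to the semiring.** An algorithm is *generic* (or black-box) if it accesses weights only through $\bar0,\bar1,\oplus,\otimes$ and equality tests, each at unit cost. A semiring is *effective* if these are computable on finite representations of its elements. It is *efficient* if equality of two circuits over $\oplus$, $\otimes$ and represented elements is decidable in polynomial time.

**Concurrent RSMs.** A *concurrent RSM* (CRSM) has a finite set $G$ of global states and $n$ threads. A thread is a finite set of *modules*. A module has internal nodes, entries, exits and *boxes*. Each box $b$ calls a module of the same thread. It contributes a call node $\langle b,e\rangle$ for every entry $e$ of the called module, and a return node $\langle b,x\rangle$ for every exit $x$.

A transition $(g,u)\to(g',v)$ carries a weight. Here $g,g'\in G$, the node $u$ is an internal, entry or return node, and $v$ is an internal, call or exit node of the same module.

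**Configurations and computations.** A configuration consists of a global state and, for each thread, a node and a stack of boxes. In global state $g$, a thread at $\langle u,S\rangle$ may take a transition $(g,u)\to(g',v)$. This sets the global state to $g'$ and moves the thread to

- $\langle v,S\rangle$ if $v$ is internal (an *internal step*);
- $\langle e,bS\rangle$ if $v=\langle b,e\rangle$ (a *call*);
- $\langle\langle b,x\rangle,S'\rangle$ if $v$ is an exit $x$ and $S=bS'$ (a *return*).

A *computation* $\pi$ is a sequence of steps from a given initial configuration with empty stacks. Its weight $w(\pi)$ is the product of the weights of its steps, in order. A *context* is a maximal block of steps of one thread. The *schedule* of $\pi$ lists the threads of its contexts, and $\pi$ is *$k$-bounded* if it has at most $k$ contexts.

A set $\Psi$ of computations *subsumes* $\pi$ if $\bigoplus_{\psi\in\Psi}w(\psi)\sqsubseteq w(\pi)$. This relation is transitive in the obvious sense.

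**Distance problems.** A *configuration target* is a single configuration. A *node target* prescribes the global state or the nodes of some threads, or both, and leaves the stacks free. The *$k$-bounded distance* $d$ is the combine of the weights of all $k$-bounded computations that end in the target. The *validity problem* asks whether a given element $a$ satisfies $a\sqsubseteq d$, that is, whether $a$ soundly describes all these computations.

**Parameters.** Let $N$ be the total size of the CRSM and the target, and let $\beta$ be the largest number of boxes in a thread. Let $\theta_e$ be the largest number of pairs $(g',e)$ with which call transitions enter one module. Let $\theta_x$ be the largest number of pairs $(g',x)$ with which return transitions leave one module. We take $\beta,\theta_e,\theta_x\ge1$.

**The sequential case.** We use the following known result. Global states can be folded into the nodes.

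**Proposition 1 ([6, 18]).** *For a single RSM or a weighted pushdown system, a generic algorithm computes node distances, and distances between two given configurations, over every bounded semiring. Over height $H$, its time is $H$ times a polynomial in the size of the machine and the configurations.*

## 3 Context-Bounded Distance Algorithm

In Section 3.1 we show that deep recursion can be pumped. In Section 3.2 we use this to bound the stacks that have to be considered at context switches.

### 3.1 Pumps

Fix elements $x_1,\dots,x_H,y_1,\dots,y_H$ of a semiring of height at most $H$. For a word $I=i_1\dots i_s$ over $[H]$ and an element $z$, put
$$I[z]=x_{i_1}\cdots x_{i_s}\,z\,y_{i_s}\cdots y_{i_1}.$$

**Lemma 1 (Deletion and insertion).** *Let $I_0=12\dots H$. For every element $z$ and every $s\ge1$:*

1. $\bigoplus\{I[z] : I\text{ is a proper subword of }I_0\}\sqsubseteq I_0[z]$.
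2. $\bigoplus\{I[z] : I_0\text{ is a subword of }I\text{ and }|I|\ge s\}\sqsubseteq I_0[z]$.

**Frames.** Every call opens a *frame*. The frame is *closed* if the computation contains the matching return, and *pending* otherwise. Its *span* is the pair $(p,q)$ of the contexts of its call and return, with $q=\infty$ if it is pending. Its *interface* consists of the pair $(g,e)$ reached by its call and, if it is closed, the pair $(g',x)$ with which it returns. Two frames are *alike* if they have the same span and interface.

**Pumps.** A *pump* of $\pi$ is a factorization of its transition sequence
$$\pi=\alpha\,\xi_1\cdots\xi_H\,\zeta\,\eta_H\cdots\eta_1\,\omega$$
with two properties.

- All $\xi_j$ lie in one context, and all $\eta_j$ lie in one context of the same thread or are all empty.
- For every word $I=i_1\dots i_s$ over $[H]$, the sequence $\pi_I=\alpha\,\xi_{i_1}\cdots\xi_{i_s}\,\zeta\,\eta_{i_s}\cdots\eta_{i_1}\,\omega$ is a computation.

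We call $(\xi_j,\eta_j)$ a *layer*. Lemma 1 applies to a pump with $z=w(\zeta)$, after multiplying by $w(\alpha)$ and $w(\omega)$.

**Lemma 2.** *Let $F_0,\dots,F_H$ be nested alike frames, outermost first. Let $\xi_j$ consist of the steps after the call of $F_{j-1}$, up to and including the call of $F_j$. Let $\eta_j$ consist of the steps after the return of $F_j$, up to and including the return of $F_{j-1}$; it is empty if the frames are pending. These layers form a pump.*

*Every $\pi_I$ has the same schedule, final global state and final nodes as $\pi$. Each of its closed frames has the span of a closed frame of $\pi$. If the $F_j$ are closed, then $\pi_I$ also has the same final stacks as $\pi$.*

### 3.2 Algorithm for Finite-Height Semirings

**Skeletons.** A *skeleton* consists of configurations $c_0,\dots,c_k$ and threads $i_1,\dots,i_k$. The configuration $c_0$ is initial, $c_k$ is in the target, and $c_{p-1},c_p$ differ only in the global state and in thread $i_p$. The *value* of the skeleton is
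$$d_{i_1}(c_0,c_1)\otimes\cdots\otimes d_{i_k}(c_{k-1},c_k),$$
where $d_i$ is the sequential distance when only thread $i$ moves.

A $k$-bounded computation to the target has a skeleton given by the ends of its contexts, with the last configuration repeated if necessary. We call the computation *reduced* if it has no $H+1$ nested alike frames. For a configuration target, we impose this condition only on closed frames.

**Description of the algorithm.** Enumerate a family of skeletons that includes those of all reduced computations. Compute the value of each by Proposition 1, and return the combine of these values.

**Correctness.** By distributivity, the value of a skeleton is a combine of weights of $k$-bounded computations to the target. These include all computations with that skeleton. So it suffices to show that the reduced computations account for the whole distance.

**Lemma 3 (Completeness).** *Every $k$-bounded computation to the target is subsumed by the reduced ones.*

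**Complexity.** The stacks at the context switches are assembled from at most $2k$ segments, one for each span. In a reduced computation, a segment that is not fixed by the target enters each module at most $H\theta_e\theta_x$ times.

**Lemma 4 (Complexity).** *The skeleton of a reduced computation has a description of $O(k\log N+kH\beta\theta_e\theta_x)$ bits, from which it can be constructed in time polynomial in $N$, $k$ and $H$.*

The algorithm enumerates all descriptions and discards those that do not yield a skeleton. This gives the following theorem.

**Theorem 1.** *Given a CRSM, a node or configuration target, a context bound $k$ and a bound $H$ on the height of the semiring, a generic algorithm computes the $k$-bounded distance in time*
$$N^{O(k)}\cdot2^{O(kH\beta\theta_e\theta_x)}.$$

**Remark 1 (Comparison with existing work).** Unlike the algorithm of [12], this algorithm never leaves the given semiring. Unlike the sequential algorithms, it needs $H$ as an input and is exponential in it. Section 5 shows that both features are unavoidable.

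## 4 Dynamic Thread Creation

**Dynamic CRSMs.** In a *dynamic* CRSM the threads are templates, and initially there is one instance of each. An internal transition may *spawn* a new instance of a template, at its initial node and with an empty stack. Contexts and schedules now refer to instances.

A computation is *$k$-scoped* if every closed frame overlaps at most $k$ contexts of its own instance (cf. [10]). The number of instances, the number of contexts and the recursion depth are all unbounded.

**Intuition.** Deleting a layer is no longer safe, because the layer may spawn an instance that runs later. We therefore first use insertion. If a context spawns many instances of a template, we may pretend that it spawns infinitely many. After that, only boundedly many spawns in each context matter, and deletion can avoid them.

**Relaxed runs.** A *run* is a computation of the system in which infinitely many instances of each template exist from the start. Let $s(p,i)$ be the number of steps in context $p$ that spawn template $i$. A run is a computation of the dynamic CRSM exactly if, for all $p$ and $i$,
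$$\#\{\text{instances of }i\text{ that move in contexts }1,\dots,p\}\le1+\sum_{p'<p}s(p',i).\tag{1}$$

Let $K$ be the number of pairs of a global state and a node. Put
$$C=k^2K^2+K,\qquad t=(HK+1)^{HC+1}+1,\qquad h=CH(2nt+1).$$
A run is *relaxed* if (1) holds after every $s(p',i)\ge t$ is replaced by $\infty$. In the next two lemmas, the subsuming runs have the same schedule and final global state as the given run.

**Lemma 5 (Soundness).** *Every relaxed $k$-scoped run is subsumed by $k$-scoped computations.*

**Lemma 6 (Completeness).** *Every relaxed $k$-scoped run is subsumed by relaxed $k$-scoped runs in which no stack ever holds more than $h$ closed frames.*

Each instance now needs only finite memory. Counting the instances in each local state yields a weighted coverability problem, which a backward iteration solves.

**Theorem 2.** *Given a dynamic CRSM, a global state $g$, a number $k$ and a bound $H$ on the height of the semiring, a generic algorithm computes the combine of the weights of all $k$-scoped computations that end in $g$. The same holds for the computations in which every instance has at most $k$ contexts.*

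## 5 Lower Bounds

### 5.1 Semirings That Hide a Computation

**Types.** A *letter graph* is a directed multigraph whose edges, the *letters*, carry values in a group. The value of a path is the product of the values of its letters. We require that no nonempty closed path has value $1$.

The *type* of a nonempty path consists of its source, value and target. The empty word $\varepsilon$ is a path with a type of its own. A nonempty set of words is *uniform* if all its words are paths of one type.

**Signatures.** Fix a factor-closed set of *plain* paths that contains $\varepsilon$, and a set $W$ of *secret* paths. For a word $x$, define
$$\mathrm{sig}(x)=\begin{cases}\{x\}&\text{if $x$ is plain},\\ \{(l,r):lxr\in W\}&\text{otherwise.}\end{cases}$$
Extend $\mathrm{sig}$ to sets by union. The *load* of a type is the size of the signature of the set of all paths of that type.

For finite languages, put $X\equiv Y$ in each of three cases:

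- both are empty;
- both are nonempty and not uniform;
- both are uniform, with the same type and the same signature.

**Lemma 7.** *The relation $\equiv$ is a congruence for union and concatenation, so its classes form a semiring $D_W$. If all loads are finite, then $D_W$ is bounded. If all loads are at most $\lambda$, then its height is at most $\lambda+2$.*

We identify a word $x$ with the class of $\{x\}$.

### 5.2 A Family of Concurrent RSMs

Fix $m\ge2$, $f\ge1$ and coprime $\mu,\nu\ge1$. In our machine, $m$ threads push one bit string each and then pop these strings, in the same order of threads.

**The letter graph.** The group is the direct product of $m$ free groups, each on two generators indexed by the bits. The graph has a start node and $2m$ cycles. For $i\in[m]$:

- Cycle $i$ has positions $\mathbb Z_{f\mu}$. For each bit $\sigma$, a $\sigma$-edge leads from $j$ to $j+1$. Its value is generator $\sigma$ of component $i$.
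- Cycle $m+i$ has positions $\mathbb Z_{f\nu}$. For each bit $\sigma$, a $\sigma$-edge leads from $j$ to $j-1$. Its value is the inverse of that generator.

For $i\in[2m]$, a *separator* $\#_i$ of value $1$ leads from position $0$ of cycle $i-1$ to position $0$ of cycle $i$. Here cycle $0$ means the start node. A path is plain if it contains fewer than $m$ separators.

For bit strings $w_i$ with lengths divisible by $f\mu\nu$, let
$$\langle w_1,\dots,w_m\rangle=\#_1w_1\cdots\#_mw_m\;\#_{m+1}\overline{w_1}\cdots\#_{2m}\overline{w_m}.$$
Here $\overline w$ is the reverse of $w$, and the *block* after $\#_i$ is spelled on cycle $i$. Let $L$ be the set of these paths. They have value $1$, share one type, and are not plain.

**The machine.** The global states are $0,\dots,2m$, and $0$ is initial. Thread $i$ starts at the entry $u_0$ of a main module, whose only box $b_0$ calls $M_0$.

For $j\in\mathbb Z_f$, module $M_j$ has boxes $b_{j,0},b_{j,1}$ that call $M_{j+1}$. Its entries are the $e_a$ with $a\in\mathbb Z_{f\mu}$ and $a\equiv j\pmod f$. Its exits are the $x_a$ with $a\in\mathbb Z_{f\nu}$ and $a\equiv j\pmod f$. The transitions of thread $i$ are as follows.

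| Transition | Weight |
|---|---|
| $(i-1,u_0)\to(i,\langle b_0,e_0\rangle)$ | $\#_i$ |
| $(i,e_a)\to(i,\langle b_{j,\sigma},e_{a+1}\rangle)$ | the $\sigma$-edge leaving position $a$ of cycle $i$ |
| $(m+i-1,e_0)\to(m+i,x_0)$ | $\#_{m+i}$ |
| $(m+i,\langle b_{j,\sigma},x_a\rangle)\to(m+i,x_{a-1})$ | the $\sigma$-edge leaving position $a$ of cycle $m+i$ |

The node target requires every thread to be at $\langle b_0,x_0\rangle$. The global state forces the order of the blocks. The entries and exits force their lengths to be divisible by $f\mu$ and by $f\nu$. Hence the computations to the target have $2m$ contexts and spell exactly $L$.

Suppose that $W\subseteq L$ and that $x\in L$ is a factor of no secret path. Since every $z\in W$ has $(\varepsilon,\varepsilon)\in\mathrm{sig}(z)$, the distance $d$ satisfies
$$x\sqsubseteq d\iff\mathrm{sig}(L)=\emptyset\iff W=\emptyset.\tag{2}$$

The next lemma shows that a very long secret needs little height.

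**Lemma 8.** *A plain path is the only path of its type. If $W=\{\langle w_1,\dots,w_m\rangle\}$ and all $w_i$ have length $\tau f\mu\nu$, then every load is at most $\tau+1$.*

### 5.3 Consequences

A generic algorithm learns nothing about the secret until it guesses $m-1$ complete blocks.

**Theorem 3 (Optimality).** *Let $k,H\ge4$, $\beta\ge3$ and $\theta_e,\theta_x\ge1$. There is a CRSM within these parameter bounds, with $\lfloor k/2\rfloor$ threads, a node target and size $O(k\beta(\theta_e+\theta_x))$, for which the following holds. Every generic algorithm that decides $k$-bounded validity on it, for all weights from all semirings of height at most $H$, needs at least*
$$\tfrac13\cdot2^{kH\beta\theta_e\theta_x/320}$$
*operations in the worst case. This includes randomized algorithms with error at most $1/3$.*

Taking satisfying assignments as secrets gives hardness for a fixed semiring.

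**Theorem 4.** *Over every fixed efficient semiring of finite height, $k$-bounded validity with $k$ in unary is in coNP. There is an efficient semiring of height at most three for which it is coNP-hard, already with two threads and $k=4$.*

Taking running times of Turing machines as secrets gives undecidability.

**Theorem 5.** *There is an effective bounded semiring over which $4$-bounded validity is undecidable. This holds for a fixed two-thread CRSM and a fixed node target, with only the weights and the queried element as input.*

**Remark 2.** The proof of Theorem 3 also shows that a deterministic generic algorithm must be told the height. The machine there does not depend on $H$, and any finite number of operations on $D_\emptyset$ misses a sufficiently long secret. In the sequential setting, by contrast, the descending chain condition can replace finite height [6, Remark 1].

## 6 A Classification of Scheduling Policies

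**Policies.** Fix the number $n$ of threads. The *action* of a step records its thread and its kind. We write $\mathsf c_i$ and $\mathsf r_i$ for a call and a return of thread $i$, and there is a third action for its internal steps.

A *policy* $\Pi$ is a set of action words that is closed under taking subwords. The *$\Pi$-distance* combines the weights of the computations to the target whose action word lies in $\Pi$. Context bounds are policies. So are phase bounds, where a *phase* is a block of steps in which at most one thread returns [9].

A policy is *crossing* if, for some $i\ne j$, it contains $\mathsf c_i^s\mathsf c_j^s\mathsf r_i^s\mathsf r_j^s$ for all $s$. It is *coupling* if, for some $i\ne j$, it contains all words of one of the families
$$(\mathsf c_i\mathsf c_j)^s\,\mathsf r_i^s\,\mathsf r_j^s,\qquad \mathsf c_i^s\,(\mathsf r_i\mathsf c_j)^s\,\mathsf r_j^s,\qquad \mathsf c_i^s\,\mathsf c_j^s\,(\mathsf r_i\mathsf r_j)^s.\tag{3}$$
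Each word in (3) with exponent $2s$ has $\mathsf c_i^s\mathsf c_j^s\mathsf r_i^s\mathsf r_j^s$ as a subword. So every coupling policy is crossing.

**Intuition.** A coupling policy lets two stacks count in step. A computation can then be shortened only at three places at once, whereas Lemma 1 handles two. Without coupling, a policy is a context bound up to a finite amount of bookkeeping.

**Theorem 6 (Trichotomy).** *Fix a policy $\Pi$, and consider node targets.*

1. *If $\Pi$ is not crossing, a generic algorithm computes $\Pi$-distances over every bounded semiring. Over height $H$ it takes time $H\cdot\mathrm{poly}(N)$.*
2. *If $\Pi$ is crossing but not coupling, a generic algorithm that is given a height bound $H$ computes $\Pi$-distances in time $2^{H\cdot\mathrm{poly}(N)}$. For $H\ge4$, every generic algorithm needs $2^{\Omega(HN)}$ operations. Validity is undecidable over some effective bounded semiring.*
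3. *If $\Pi$ is coupling, validity is undecidable over some effective semiring of height two.*

Three contexts are not crossing, while four or more are crossing and not coupling. Two phases admit the second family in (3). For phase bounds the height two is optimal, since the only semiring of height one is the Boolean semiring, where the problem is decidable [9].

## 7 Related Work

**Sequential setting.** Generic algorithms for weighted pushdown systems and RSMs appear in [6, 18]. The chain argument in Lemma 1(1) is the usual reason why fixed-point iteration stabilizes. Restricting attention to special derivation trees is a known technique for idempotent semirings [8]. Tensor products are also used to solve two-sided linear equations in Newtonian program analysis [19]. Our semirings $D_W$ are related to Polák's syntactic semirings [15], and representing a stack by cancellation in a free group is classical.

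**Concurrent setting.** Context bounding is due to Qadeer and Rehof [16], and the closest work to ours is [12]. Lal and Reps [11] reduce context-bounded analysis to a sequential analysis that handles symbolic constants and assumptions. By Theorems 3 and 5, a generic reduction that keeps the semiring unchanged is exponential for finite height and impossible for bounded semirings. Bounded treewidth explains the decidability of reachability under both context and phase bounds [13]. Theorem 6 shows that this explanation does not extend to weights of finite height. Weights have also been studied for concurrent systems without recursion [7] and for acyclic networks of pushdown processes [14].

**Dynamic setting.** Unweighted context-bounded reachability with thread creation is decidable [4]; see [5] for its complexity. These works take downward closures of the behaviors of threads, which does not preserve weights. Lemmas 5 and 6 replace that step, and the counting of instances follows [4]. Athaiya, Komondoor and Narayan Kumar [3] give a backward algorithm for exact dataflow analysis of vector addition systems, in which at most one process at a time is inside a procedure call. The last step in the proof of Theorem 2 is a version of their argument.

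## 8 Conclusion

Every weighted analysis of finite height extends exactly to context-bounded concurrent RSMs. The extension is exponential for generic algorithms. It fails if finite height is weakened to the descending chain condition, or if the policy couples two stacks.

Our hard semirings are constructed for the purpose, so particular domains may admit much faster algorithms. We do not treat extensions of the semiring framework by merge functions for local variables. The complexity of the dynamic problem, and a classification of restrictions that are not closed under subwords, remain open.

## A Proofs of Section 3

**Proof of Lemma 1.** Both claims are trivial if $I_0[z]=\bar0$, so assume otherwise. Then $z\ne\bar0$. Note that $(IJ)[z]=I[J[z]]$, and that $a\mapsto I[a]$ preserves combines.

*Deletion.* For $j\in[H+1]$, let $Z_j$ be the combine of $I[z]$ over all subwords $I$ of $j\dots H$. The chain
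$$\bar0\sqsupset z=Z_{H+1}\sqsupseteq Z_H\sqsupseteq\dots\sqsupseteq Z_1$$
has $H+1$ steps, so $Z_{j+1}=Z_j$ for some $j\in[H]$. Hence $Z_{j+1}\sqsubseteq(j\dots H)[z]$, and therefore
$$(1\dots(j-1))[Z_{j+1}]\sqsubseteq I_0[z].$$
The left side is a combine over subwords of $I_0$ that omit $j$.

*Insertion.* For $j\in[H+1]$, let $V_j$ be the combine of $I[z]$ over all words $I$ that have $j\dots H$ as a subword. Since $V_1\sqsubseteq I_0[z]$, we have
$$\bar0\sqsupset V_1\sqsupseteq V_2\sqsupseteq\dots\sqsupseteq V_{H+1}.$$
So $V_j=V_{j+1}$ for some $j\in[H]$.

Put $\Phi_i(a)=\bigoplus_{J\in[H]^*}(Ji)[a]$. Then $V_i=\Phi_i(V_{i+1})$ for every $i\in[H]$. In particular, $V_{j+1}$ is a fixed point of $\Phi_j$. Thus
$$V_1=\Phi_1\cdots\Phi_{j-1}\,\Phi_j^{\,s}\,\Phi_{j+1}\cdots\Phi_H(V_{H+1}).$$
The right side is a combine over words that have $1\dots(j-1)\,j^s\,(j+1)\dots H$ as a subword. All of these occur in the claimed combine, which is therefore $\sqsubseteq V_1\sqsubseteq I_0[z]$. ∎

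**Proof of Lemma 2.** Suppose first that the frames are closed, with interface $(g,e),(g',x)$ and span $(p,q)$. Then $\zeta$ runs from just after the call of $F_H$ through its return. Every $\xi_j$ lies in context $p$ and every $\eta_j$ lies in context $q$. So the layers contain no steps of other threads.

Fix the other threads in their local configurations after $\alpha$. Call a transition sequence a *body* if, for every stack whose top box calls the module of $e$, it is executable from $(g,e)$ and pops that box exactly at its last step, with the pair $(g',x)$.

A return transition does not depend on the box it pops, so $\zeta$ is a body. If $\gamma$ is a body, then so is $\xi_j\gamma\eta_j$. Indeed, $\xi_j$ ends at $(g,e)$ with the box $b_j$ of $F_j$ on top. Then $\gamma$ leads to $(g',\langle b_j,x\rangle)$ and leaves the other boxes pushed by $\xi_j$ in place. This is the situation in which $\eta_j$ starts in $\pi$.

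By induction, the middle part of every $\pi_I$ is a body, in which the other threads perform exactly their steps from $\zeta$. So it ends in the configuration from which $\omega$ starts in $\pi$.

Context $p$ retains the call of $F_0$, and context $q$ retains the last step of $\zeta$. Hence the schedule is unchanged. A frame opened in a copy of $\xi_j$ either closes in that copy or has span $(p,q)$. A frame opened in a copy of $\eta_j$ closes in that copy. All other frames keep their spans.

If the frames are pending, let $\zeta$ be everything after the call of $F_H$, and let $\omega$ be empty. Each $\xi_j$ leads from $(g,e)$ to $(g,e)$. Neither $\xi_j$ nor $\zeta$ pops a box of this thread that was present at its start. All claims follow. ∎

**Proof of Lemma 3.** We use induction on the length of $\pi$. If $\pi$ is not reduced, Lemma 2 gives a pump for which all $\pi_I$ are $k$-bounded and end in the target. By Lemma 1(1), $\pi$ is subsumed by those $\pi_I$ where $I$ is a proper subword of $1\dots H$. These are shorter, because every $\xi_j$ contains a call. ∎

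**Proof of Lemma 4.** The frames present at the end of a context have spans $(p,q)$ with $p<q$. The frames of one such span are nested, and every frame between two of them has the same span. So their boxes form a contiguous *segment* of a stack.

Two spans $(p,q),(p',q')$ of one thread never satisfy $p<p'<q<q'$. Hence the spans of a thread with $k_i\ge1$ contexts are noncrossing chords on $k_i+1$ points, one of which is $\infty$. There are at most $2k_i-1$ such chords, and so at most $2k$ segments in total.

The net effect of a context on its stack is to pop some whole segments and then push some. This pattern takes $O(k)$ bits. The threads, nodes and global states at the ends of the contexts take $O(k\log N)$ bits. For a configuration target, the pending segments are consecutive pieces of the target stacks, so their lengths determine them.

Consider any other segment. It contains at most $H$ frames with each interface, so it enters each module at most $J=H\theta_e\theta_x$ times. Record its bottom box. For each module $M$ of the thread, also record a list of length $J$. The $i$-th item of this list is the box of $M$ that follows the $i$-th entry into $M$, or a stop symbol if there is none.

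These data determine the segment. If $M$ has $\beta_M$ boxes, its list takes $J\lceil\log_2(\beta_M+1)\rceil\le J\beta_M$ bits. So a segment takes at most $J\beta+O(\log N)$ bits. Decoding takes polynomial time. ∎

## B Proofs of Section 4

Lemma 2 applies to runs, since a run involves finitely many instances.

Consider a context $p$ of a $k$-scoped run. The closed frames of its instance that overlap $p$ have at most $k^2$ spans and $K^2$ interfaces. The pending frames opened in $p$ have one span and at most $K$ interfaces. Together, these frames fall into at most $C$ classes of alike frames.

**Proof of Lemma 5.** Suppose that $s(p,i)\ge t$, and *mark* the steps of context $p$ that spawn template $i$. We first find a pump in which every layer contains a marked step.

Form a tree whose leaves are the marked steps. Its root is the initial activation of the running instance. Its other inner vertices are the frames of that instance that enclose a marked step. The tree is ordered by nesting, and the children of a vertex are ordered by time.

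*Case 1: some vertex has more than $HK+1$ children.* Consider the moments just after its first $HK+1$ children end. These moments lie in context $p$, and the stack is the same at all of them. At $H+1$ of them, the global state and the node also agree.

The $H$ stretches between these moments lead from one configuration to itself, and each contains a marked step. They form a pump with empty $\eta_j$. Every frame opened in a stretch closes in it.

*Case 2: every vertex has at most $HK+1$ children.* There are more than $(HK+1)^{HC+1}$ leaves. So some path has at least $HC+2$ vertices with two or more children.

The root and the pending frames opened before $p$ stay at the bottom of the stack throughout context $p$. Only the topmost of them can have two children. Hence at least $HC+1$ branching vertices of the path lie in the $C$ classes above, and $H+1$ of them are alike.

Call these $F_0,\dots,F_H$ and apply Lemma 2. Since $F_{j-1}$ branches, it encloses a marked step outside $F_j$. That step lies in $\xi_j$ or $\eta_j$.

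In both cases we have the required pump. Let $\kappa$ be the number of contexts of the run. By Lemma 1(2), the run is subsumed by the runs $\pi_I$ where $|I|\ge\kappa$ and $I$ has $1\dots H$ as a subword. These runs are $k$-scoped and have the same schedule and final global state. They satisfy $s(p,i)\ge\kappa$, and no spawn count has decreased.

Apply this step in turn to every pair $(p,i)$ with $s(p,i)\ge t$ in the original run. At most $\kappa$ instances move. So the resulting runs satisfy (1) and are computations. ∎

**Proof of Lemma 6.** We use induction on the length of the run. In each context $p$ and for each template $i$, *protect* the first $\min(s(p,i),t)$ steps that spawn $i$.

Suppose that a stack holds more than $h$ closed frames. Then $H(2nt+1)+1$ of them are alike, say with span $(p,q)$. The layers between these frames split into $2nt+1$ disjoint groups of $H$ consecutive layers. Contexts $p$ and $q$ contain at most $2nt$ protected steps, so some group contains none.

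Apply Lemma 2 and Lemma 1(1) to that group. The resulting runs are shorter and $k$-scoped, and they keep the schedule and the final global state. They also keep all values $\min(s(p',i),t)$, so they are relaxed. ∎

**Proof of Theorem 2.** *Reduction to counters.* The *local state* of an instance consists of its template, its node, and at most $h$ topmost boxes. Each of these boxes carries the number of contexts of the instance that it has overlapped. A box is forgotten once this number exceeds $k$ or the box is no longer among the top $h$. A return requires a remembered box. There are finitely many local states.

Build a vector addition system with one counter for each local state, which counts the waiting instances in that state. Its finite control holds the global state, the local state of the running instance, and the spawn counts of the current context truncated at $t$.

Steps keep their weights, and a spawn increments a counter. Transitions of weight $\bar1$ suspend and resume instances. Further transitions of weight $\bar1$ create extra instances of any template whose count has reached $t$.

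Every execution of this system describes a relaxed $k$-scoped run of the same weight. Conversely, consider a relaxed $k$-scoped run with at most $h$ closed frames on each stack. All frames above a closed frame are closed, so no closed frame is forgotten. Hence the run is described by an execution.

By Lemmas 5 and 6, the desired value is the combine of the weights of the executions that reach $g$. Both lemmas preserve schedules. So the second claim of the theorem follows in the same way, after adding a context counter to the local states.

*Backward iteration.* Let $f_j(q,v)$ be the combine of the weights of all executions of at most $j$ steps from control state $q$ and counter vector $v$ to global state $g$. Then
$$f_{j+1}(q,v)=f_0(q,v)\oplus\bigoplus_{(q,v)\xrightarrow{a}(q',v')}a\otimes f_j(q',v').$$
A step decreases a counter by at most one, so $f_j(q,v)$ depends only on $q$ and on $v$ truncated at $j$. Hence $f_j$ is a finite computable table, and $f_{j+1}=f_j$ can be tested. Once this equality holds, it persists, and the table contains the answer.

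Suppose that it never holds. For every $j$, choose $(q_j,v_j)$ with $f_{j+1}(q_j,v_j)\sqsubset f_j(q_j,v_j)$. By Dickson's lemma, there is an infinite set of indices on which $q_j=q$ is constant and $v_j$ is nondecreasing. Larger counters enable more executions. So for $j<j'$ in this set,
$$f_{j'}(q,v_{j'})\sqsubseteq f_{j+1}(q,v_j)\sqsubset f_j(q,v_j).$$
This is an infinite descending chain, a contradiction. ∎

## C Proofs of Section 5

**Proof of Lemma 7.** The empty language causes no difficulty, so let $X$ and $Y$ be nonempty. The union $X\cup Y$ is uniform exactly if both sets are uniform of the same type. Its signature is $\mathrm{sig}(X)\cup\mathrm{sig}(Y)$. So $\equiv$ respects union.

Suppose that $XY$ is uniform, and fix $y\in Y$. All words $xy$ with $x\in X$ are paths of one type. By cancellation in the group, the words of $X$ have the same value, and the nonempty ones have the same endpoints. If $X$ contained both $\varepsilon$ and a nonempty word, that word would be a closed path of value $1$, or $XY$ would contain $\varepsilon$ and a nonempty word. Both are impossible. So $X$ is uniform, and by symmetry so is $Y$.

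Thus $XY$ is uniform exactly if $X$ and $Y$ are uniform and their types can be composed. In that case their types determine its type.

It remains to consider signatures. The plain words of $X$ can be read from $\mathrm{sig}(X)$. If $x$ is not plain, neither is $xy$, and
$$\mathrm{sig}(xy)=\{(l,r):(l,yr)\in\mathrm{sig}(x)\}.$$
Hence $\mathrm{sig}(XY)$ is determined by $\mathrm{sig}(X)$ and $Y$. By symmetry, it is also determined by $X$ and $\mathrm{sig}(Y)$. So $\equiv$ respects concatenation.

The empty language is the greatest element of $D_W$. The nonempty languages that are not uniform form the least element $\bot$. Two uniform elements are comparable only if they have the same type, and then the smaller one has the larger signature. So a strictly descending chain consists of possibly $\bar0$, then elements of one type with strictly growing signatures, and then possibly $\bot$. Both bounds follow. ∎

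**Proof of Lemma 8.** The endpoints of a path determine its separators. A plain path visits at most $m$ consecutive cycles, and these belong to different components of the group. No cancellation occurs, so its value determines the bits read on each cycle. This proves the first claim, and plain types have load one.

The load of any other type is the number of occurrences of factors of that type in the secret. The type fixes the cycle $i$ on which such an occurrence starts, and the cycle $j\ge i+m$ on which it ends. Let the occurrence start after $a$ letters of block $i$ and end before the last $b$ letters of block $j$. We use the exponent sums of the components of its value.

- If $i=0$, the start is fixed. The exponent sum in the component of block $j$ then determines $b$.
- If $i\ge1$ and $j>m+i$, the exponent sums in components $i$ and $j-m$ are $-a$ and $b$.
- If $i\ge1$ and $j=m+i$, the exponent sum in component $i$ is $b-a$. The source determines $a$ modulo $f\mu$, and the target determines $b$ modulo $f\nu$. So $a$ is determined modulo $f\mu\nu$, and it determines $b$.

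The first two cases allow at most one occurrence. The third allows at most $\tau+1$, since $0\le a\le\tau f\mu\nu$. ∎

**Proof of Theorem 3.** Put $m=\lfloor k/2\rfloor$, $f=\lfloor(\beta-1)/2\rfloor$ and $\tau=H-3$. Let $\mu$ be the largest power of two that is at most $\theta_e$. Let $\nu$ be the largest odd number that is at most $\theta_x$.

The machine of Section 5.2 has $2f+1\le\beta$ boxes per thread. Its modules are entered in at most $\mu$ ways and left in at most $\nu$ ways. With $\ell=\tau f\mu\nu$, we have
$$(m-1)\ell\ge\frac k5\cdot\frac H4\cdot\frac\beta4\cdot\frac{\theta_e}2\cdot\frac{\theta_x}2=\frac{kH\beta\theta_e\theta_x}{320}.$$

Let $z=\langle w_1,\dots,w_m\rangle$ with independent uniformly random $w_i\in\{0,1\}^\ell$. By Lemmas 7 and 8, both $D_\emptyset$ and $D_{\{z\}}$ have height at most $H$. Query the element $\langle\varepsilon,\dots,\varepsilon\rangle$, which is not a factor of $z$. By (2), the answer is yes over $D_\emptyset$ and no over $D_{\{z\}}$.

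Fix the random choices of an algorithm that performs at most $T$ operations, and run it over $D_\emptyset$. Evaluating its operations as unions and concatenations assigns a finite language to every element that it holds. These languages do not depend on $z$.

Call $z$ *exposed* if one of the computed languages is a singleton $\{x\}$, where $x$ is a factor of $z$ that is not plain. Such a path $x$ has at least $m$ separators. So it contains complete blocks of $m-1$ different threads. Therefore
$$\Pr[z\text{ is exposed}]\le T\cdot2^{-(m-1)\ell}.$$

Suppose that $z$ is not exposed. We claim that every factor of $z$ that belongs to a uniform language held by the algorithm is plain. This is true for the inputs, and unions preserve it.

For concatenation, let $XY$ be uniform and let $xy$ be a factor of $z$, with $x\in X$ and $y\in Y$. Then $X$ and $Y$ are uniform, so $x$ and $y$ are plain by induction. By Lemma 8, $X=\{x\}$ and $Y=\{y\}$. As $z$ is not exposed, $xy$ is plain. This proves the claim.

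Consequently, every uniform language held by the algorithm has the same signature for $W=\emptyset$ and for $W=\{z\}$. All equality tests have the same outcome in both semirings, and the algorithm gives the same answer.

Now average over its random choices and over $z$. The two acceptance probabilities differ by at least $1/3$, so $T\cdot2^{-(m-1)\ell}\ge1/3$. ∎

**Proof of Theorem 4.** *Membership.* We have $a\not\sqsubseteq d$ exactly if $a\not\sqsubseteq v$ for the value $v$ of one of the enumerated skeletons. Guess its description, which has polynomial length by Lemma 4. Then evaluate it by Proposition 1, keeping all elements as circuits. Efficiency makes each equality test polynomial.

*Hardness.* For a Boolean formula $\psi$ with $s\ge1$ variables, take the letter graph for $m=2$ and replace each cycle by a line of length $s$. Each step of a line has one edge per bit, with the same value as before. The separators join the four lines in order, and a path is plain if it has fewer than two separators.

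Modify the machine accordingly. Each thread has a main module and modules $M_0,\dots,M_s$, each with one entry and one exit. For $j<s$, module $M_j$ has two boxes that call $M_{j+1}$. The first return is taken from the entry of $M_s$. This machine has size $O(s)$ and spells the paths $\langle w_1,w_2\rangle$ with $w_1,w_2\in\{0,1\}^s$.

Take the disjoint union of these graphs over all $\psi$. In the copy for $\psi$, the secrets are the paths $\langle w,w\rangle$ such that $w$ satisfies $\psi$. This defines one semiring $D_W$. By (2), applied within one copy, the query $\langle0^s,1^s\rangle$ is valid exactly if $\psi$ is unsatisfiable.

We show that all loads are at most one. For plain types this follows as in Lemma 8. Otherwise, let $lxr$ be a secret, where $x$ starts on line $i$ and ends on line $j\ge i+2$. Line $0$ means the start node.

- If $(i,j)$ is $(0,2)$ or $(2,4)$, the first component of the value of $x$ is $w$ or $w^{-1}$, respectively. If $(i,j)$ is $(0,3)$ or $(1,3)$, the second component is $w$. So the type determines the secret. Since the graph is acyclic, it also determines $(l,r)$.
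- If $(i,j)$ is $(0,4)$ or $(1,4)$, then $l$ involves only the first component and $r$ only the second. The secret has value $1$. So the type of $x$ determines the values and endpoints of $l$ and $r$, and hence these paths.

By Lemma 7, the height is at most three. Moreover, every element other than $\bar0$ and $\bot$ is represented by a single path, of length at most $4s+4$ in the copy for $\psi$.

The signature of a path is computable in polynomial time. Indeed, a path that is not plain contains a complete block, which gives the only candidate for $w$. So circuits can be evaluated gate by gate in polynomial time, and $D_W$ is efficient. ∎

**Proof of Theorem 5.** Put $m=2$ and $f=\mu=\nu=1$. Take one copy of the letter graph for each Turing machine. If the machine halts on the empty input after exactly $T\ge1$ steps, its copy has the single secret $\langle0^T,0^T\rangle$. Otherwise it has no secret.

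Every type of a nonempty path belongs to one copy. By Lemma 8 all loads are finite, so $D_W$ is bounded.

To see that $D_W$ is effective, represent its elements by finite languages. Uniformity and types are computable. A path that is not plain contains a complete block, whose length is the only candidate for $T$. Simulating the Turing machine for that many steps determines the signature. So equality is decidable.

Label the CRSM of Section 5.2 with the letters of the copy for a given Turing machine. By (2), the query $\langle\varepsilon,\varepsilon\rangle$ is valid exactly if that machine does not halt. ∎

## D Proofs of Section 6

**Proof of Theorem 6.** Every subword-closed language over a finite alphabet is a finite union of products $E_1\cdots E_l$. Each *atom* $E_p$ is either $\{a,\varepsilon\}$ for a letter $a$, or $B_p^*$ for a set $B_p$ of letters [1]. By idempotence, the upper bounds may treat each product separately. Fix one product.

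Call $\mathsf c_i\in B_p$ *essential* if $\mathsf r_i\in B_q$ for some starred atom with $q\ge p$. Call $\mathsf r_i\in B_q$ *essential* if $\mathsf c_i\in B_p$ for some starred atom with $p\le q$.

*A simulation.* We build a weighted automaton $\mathcal A$ with $n$ stacks. Its finite control tracks the position in the product, the global state and the nodes of all threads. It also has $l$ registers and, for each thread, a *record* of its top frame. A record consists of a box and a tag. The tag is "stack", the name of a register, or "none". Initially all tags are "none".

On a call of thread $i$, the automaton guesses the tag of the new frame. According to this tag, it pushes the old record on stack $i$, stores it in a previously unused register, or discards it. A return requires a tag other than "none", and recovers the old record from the place that the tag names. A push or pop is allowed only in a starred atom in which the current action is essential.

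Each execution of $\mathcal A$ describes a computation of the same weight whose action word lies in the product. Conversely, take such a computation and a decomposition of its action word into atoms. Tag its pending frames "none". At most $l$ closed frames have a call or a return in an unstarred atom; give these distinct registers. Tag the remaining frames "stack". This yields an execution of $\mathcal A$.

So $\mathcal A$ has the required distance. Since $n$ and $l$ are fixed, its size is polynomial in $N$.

*Item 1.* Suppose that two frames tagged "stack", of threads $i\ne j$, overlap without being nested. After possibly swapping $i$ and $j$, their actions occur in the order $\mathsf c_i,\mathsf c_j,\mathsf r_i,\mathsf r_j$, all in starred atoms. Then $\Pi$ is crossing.

Hence, if $\Pi$ is not crossing, the closed frames tagged "stack" are well nested across all threads. We can merge the $n$ stacks into one, label each entry with its thread, and let a pop require the right label. This gives a weighted pushdown system, and Proposition 1 applies.

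*Item 2.* Suppose that a starred atom has essential actions of two threads $i\ne j$.

- If both are calls, name the threads so that the atom witnessing $\mathsf r_i$ is no later than the one witnessing $\mathsf r_j$. This gives the first family in (3).
- If one is a return and the other a call, we obtain the second family.
- If both are returns, ordering the witnessing calls gives the third family.

Thus, if $\Pi$ is not coupling, $\mathcal A$ uses at most one stack in each atom.

Now view $\mathcal A$ as a CRSM whose global state holds the finite control. Thread $i$ implements stack $i$ by one recursive module with a box for each stack symbol. A push is a call. A pop is a return followed by an internal step that reads the box from the return node. Assign all steps of an atom to the thread whose stack it may use, or to thread $1$ if there is none. All computations are then $l$-bounded, and Theorem 1 gives the upper bound.

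For the lower bounds, note that the machines of Section 5.2 with $m=2$ have their action words in $\mathsf c_1^*\mathsf c_2^*\mathsf r_1^*\mathsf r_2^*$. After renaming threads, a crossing policy contains all these words. So Theorem 5 applies. Theorem 3 also applies, with $k=4$, $\theta_e=\theta_x=1$ and $N=\Theta(\beta)$.

*Item 3.* Take a letter graph with nodes $0,1,2,3$ over the group $\mathbb Z^2$. For $s\in[3]$, it has a separator $\#_s$ of value $(0,0)$ from $s-1$ to $s$, and a loop $a_s$ at $s$. The loops have the values $(1,0)$, $(0,1)$ and $(-1,-1)$. Any two of these are linearly independent. So a path that lacks $\#_2$ or $\#_3$ is determined by its type.

Take one copy of this graph for each Turing machine. *Flag* a path if it contains a factor $\#_2a_2^T\#_3$ and the machine of its copy halts on the empty input after exactly $T\ge1$ steps. Flags are computable. The *refined type* of a path consists of its type and its flag.

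Identify two nonempty finite languages if both consist of paths of the same single refined type, or if neither has a single refined type. This relation clearly respects union.

For concatenation, the proof of Lemma 7 leaves only the case of uniform $X$ and $Y$ with composable types. If the paths of $X$ contain both $\#_2$ and $\#_3$, then the paths of $Y$ are unflagged and $xy$ has the flag of $x$. The same holds with $X$ and $Y$ exchanged. Otherwise $X$ and $Y$ are singletons determined by their types.

So the relation is a congruence. Its classes are $\bar0$, the refined types, which are pairwise incomparable, and $\bot$. They form an effective semiring of height two.

Write the family from (3) that lies in $\Pi$ as $u_1^su_2^su_3^s$. Give each of the threads $i,j$ a main module with one box, which calls a module with one entry, one exit and one recursive box. A thread may call from an entry. It may return from the entry or the return node of the recursive module. The target places both threads at the return nodes of their main modules. So each of them performs a positive number of calls, followed by equally many returns.

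Let the global state enforce an action word in $u_1^+u_2^+u_3^+$. The two stacks then force the three numbers of repetitions to agree. For $s\in[3]$, give the first step of the first copy of $u_s$ the weight $\#_s$. Give the first step of each later copy the weight $a_s$, and give all other steps the weight $\bar1$.

All computations to the target obey $\Pi$, and they spell exactly the paths
$$\#_1a_1^T\,\#_2a_2^T\,\#_3a_3^T\qquad(T\ge0).$$
These paths have one type, and the path for $T=0$ is unflagged. So the distance equals $\#_1\#_2\#_3$ if the Turing machine does not halt, and $\bot$ if it halts. Hence validity is undecidable. ∎
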